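# Weight Sharing Is Invisible to the Recurrent Tangent Kernel but Speeds Up Gradient Descent Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide recurrent neural network (RNN) has the same tangent kernel whether or not its weights are shared across time. The kernel therefore cannot explain what recurrence contributes to learning. In this paper we prove that, outside the kernel regime, the contribution is exponential. For every regular language, plain stochastic gradient descent trains a randomly initialized simple RNN with threshold units to classify random strings of length $T$. Training uses one accept/reject label per string, strings of length only $O(\log T)$, and a width and number of steps polynomial in $T$. Without weight sharing, on three or more letters, noisy population gradient descent needs exponentially many steps to beat the best classifier that ignores the middle third of the string. This lower bound holds for every width, depth, activation and learning rate, even if training includes strings of length $T$. A two-state automaton thus separates two networks with the same tangent kernel: one becomes almost perfectly accurate while the other stays at chance.

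## 1 Introduction

The neural tangent kernel (NTK) [2] reduces the training of a wide network to a kernel method. Alemohammad, Wang, Balestriero and Baraniuk [1] derived this kernel for the simple RNN. Their Recurrent Neural Tangent Kernel (RNTK) compares inputs of different lengths, and it has a surprising property: it does not change when every time step receives its own independent weights [1, Theorem 3]. Weight sharing is the defining feature of an RNN. So either it matters little once the network is wide, or the kernel misses its effect.

***In this paper, we show that weight sharing turns exponentially hard learning problems into polynomial ones, at arbitrarily large width.*** We work with regular languages, the classical test of long-term memory, and answer three questions.

***Q: Can gradient descent teach a wide RNN dependencies that do not fade with time?*** Guarantees in the kernel regime cover sums of functions of a few input positions [3, 4]. Membership in a regular language can depend on all positions jointly. We prove that every such language is learned from end-of-string labels. No intermediate supervision, teacher forcing, curriculum, projection or penalty is used.

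***Q: Does learning transfer between inputs of different lengths?*** It does. A spread of training lengths is what makes our optimization argument work, and the trained network is accurate on strings exponentially longer than any it has seen.

***Q: Could an untied network do the same?*** It cannot, even with full backpropagation, feature learning and labeled examples of the test length.

Our contributions are the following.

**[C1]** We give a task-independent initialization of a simple RNN whose tied and untied versions have the same limiting tangent kernel on inputs of all lengths (Section 3.1).

**[C2]** We prove that gradient descent on the tied network learns every regular language, and generalizes from length $O(\log T)$ to length $T$ (Section 3.2).

**[C3]** We prove an exponential lower bound for untied networks. It applies to every regular language on three or more letters whose label cannot be predicted from the two ends of the string (Section 3.3).

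## 2 Background and Related Work

**Notation.** The alphabet is $[m]=\{1,\dots,m\}$, and letters are identified with one-hot vectors. A string $x$ has length $|x|$ and prefixes $x_{\le t}$. A language is a function $y$ from strings to $\{\pm1\}$. It is regular with $q$ states if a deterministic automaton with at most $q$ states computes it. We write $\operatorname{clip}(z)=\max(-1,\min(1,z))$, $\mathbf 1_A$ for the indicator vector of a set $A$, and $\odot$ for the coordinatewise product.

**Recurrent Neural Networks.** The simple RNN computes
$$h_t=\phi(Wh_{t-1}+Ux_t+b).\tag{1}$$
Its untied version has separate, independently initialized weights at each step. On inputs of varying length, these can be indexed from the start or from the end of the string.

**Gradient Descent.** We use $s$ for training time. All our results concern the iteration
$$\theta_{s+1}=\theta_s-\lambda\Big(\frac1B\sum_{i=1}^B\big[\nabla_\theta\,\ell(f_{\theta_s}(x^i),y(x^i))\big]_\rho+\nu\rho\,\xi_s\Big).\tag{2}$$
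Here $x^1,\dots,x^B$ are fresh samples, $[\cdot]_\rho$ shortens a vector to norm at most $\rho$, and $\xi_s$ is a fresh standard Gaussian vector. The value $B=\infty$ means the population average. In our positive result the clipping is never active, so $B=1$ and $\nu=0$ give plain SGD.

**Learning with RNNs.** Allen-Zhu and Li [3] and Wang et al. [4] prove generalization bounds in the kernel regime. Wies et al. [5] use such bounds to learn composite tasks, with the correct intermediate results supplied as inputs during training. Cohen-Karlik et al. [6] prove extrapolation for linear RNNs. Van Rossem and Saxe [7] observe length generalization on parity and explain it with an effective model. Cheng [8] learns random automata with a dedicated algorithm. We know of no published polynomial guarantee for all regular languages under plain SGD with end-of-string labels.

**Weight Sharing.** The closest separation is due to Shalev-Shwartz, Shamir and Shammah [9]. They study a shallow convolutional network and a designed target with an easy and a hard component, and sharing carries the solution from one to the other. Short and long strings play those roles here. For recurrent networks, Bauer et al. [10] compare tied and untied models in a Bayesian mean-field theory, and Seleznova [11] finds the sequence length at which infinite-width signal propagation fails in linear recurrences.

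**Earlier Ideas Used Here.** The trained network acts as a random reservoir with output feedback, as in [12–14]. Recovering an automaton's state from recent inputs and outputs is the idea behind homing sequences [15]. Our summation over lengths resembles the analysis of temporal-difference learning [16]. We also use Gaussian conditioning [17] and Hermite features [18]. The lower bound follows the method of Abbe and Sandon [19] and Abbe and Boix-Adserà [20].

## 3 Weight Sharing beyond the Kernel Regime

We compare the two networks first at initialization and then during training. All proofs are in the Appendices.

### 3.1 Tied and Untied RNNs at Initialization

We use (1) with $2n$ units, $\phi=\operatorname{sign}$ and $h_0=(1,\dots,1)$. The units form two groups of size $n$, which differ in their initialization.

- The *Gaussian units* $\mathcal G$ have i.i.d. incoming weights $W_{ij}\sim\mathcal N(0,\frac1{2n})$ and $U_{ia}\sim\mathcal N(0,1)$, and zero bias.
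- The *output units* $\mathcal O$ have zero incoming weights and i.i.d. biases uniform on $[-1,1]$.

The prediction is the mean recurrent input to the output units:
$$f(x)=\frac1n\sum_{i\in\mathcal O}\big[Wh_{|x|}\big]_i.\tag{3}$$
We train the matrix $W$. The gradients with respect to $U$ and $b$ vanish.

**Proposition 1.** *Consider this network and its untied version, with weights indexed from the end of the string. For any two strings, of equal or different lengths, their empirical tangent kernels at initialization converge in probability to the same limit as $n\to\infty$.*

**Remarks.** This is the counterpart of [1, Theorem 3] for our network. A prediction based on the limiting kernel is the same for both versions.

### 3.2 Training an RNN with Weight Sharing

A training string has a random length $t\in\{0,\dots,L\}$, drawn with probability
$$\mu_t=\gamma\,(L+1-t),\qquad \gamma=\frac{2}{(L+1)(L+2)}.\tag{4}$$
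Its letters are independent and uniform. We use the hinge loss
$$\ell(f,y)=(1+2\kappa-yf)_+,\qquad \kappa=\frac1{4L},\tag{5}$$
and $\rho=\sqrt2$. Let $f_s$ be the network after $s$ steps of (2).

**Theorem 1.** *For all $m\ge2$ and $q\ge1$ there are constants $C$ and $T_0$ such that, for every $T\ge T_0$, one can choose a length $L\le C\log T$, a number of steps $N\le T^C$ and a learning rate $\lambda$ with the following property.*

*Let $y$ be any regular language with $q$ states. Take any $n\ge T^C$, any batch size $1\le B\le\infty$ and any noise level $0\le\nu\le n^{-3}$. Let $S$ be uniform on $\{0,\dots,N-1\}$ and let $X$ be a uniform string of length $T$, independent of each other and of training. Then, with probability at least $1-1/T$,*
$$y(X_{\le t})\,f_S(X_{\le t})\ge1\qquad\text{for all }0\le t\le T.$$

**Remarks.** The hyperparameters depend only on $m$, $q$ and $T$. The learner never sees the states of the automaton. The exponent $C$ grows very quickly with $q$, and we have not optimized it. The number of steps does not depend on $n$, so the result persists at infinite width.

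With threshold units, the exact gradient passes only through the last multiplication by $W$. Long memory is thus learned although gradients through time vanish completely. The conclusion also holds, with probability at least $1-2/T$, for $\phi(z)=\operatorname{erf}(\beta z)$ and full backpropagation when the gain $\beta$ is large enough (Appendix A.7). We do not quantify this gain.

### 3.3 Training an RNN without Weight Sharing

Let $J=\{t:\lfloor T/3\rfloor<t\le T-\lfloor T/3\rfloor\}$ be the middle third. For a uniform string $X$ of length $T$, put
$$\bar y(X)=\mathbb E\big[y(X)\mid X_t,\ t\notin J\big],\qquad e_T=\tfrac12\big(1-\mathbb E|\bar y(X)|\big).$$
Thus $e_T$ is the least error of a classifier that does not see the middle third.

We call a measurable model $f_\theta$ an *untied network* if its parameters include input matrices $U^{(1)},\dots,U^{(T)}$ with three properties.

1. On strings of length $T$, the model depends on $x_t$ and $U^{(t)}$ only through $U^{(t)}x_t$.
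2. On strings of length at most $T/3$, it does not use $U^{(t)}$ for $t\in J$.
3. Each $U^{(t)}$ starts with i.i.d. columns, independent of all other parameters, and is either trained or frozen as a whole.

This covers untied RNNs of any width, depth and activation, with weights indexed from either end. Gradients that do not exist are set to zero.

**Theorem 2.** *Let $y$ be a regular language on $m\ge3$ letters. There are $c,C>0$, depending only on $y$, such that the following holds. Train any untied network by (2), with any loss, any positive learning rates, any $\rho>0$ and any $\nu>0$. At each step, sample from any prescribed mixture of uniform strings of length $T$ and strings of length at most $T/3$. Then for every $s\le N$,*
$$\Pr\big[\operatorname{sign}f_{\theta_s}(X)\ne y(X)\big]\ \ge\ e_T-\frac{1}{2\nu}\sqrt{N\Big(Ce^{-cT}+\frac1B\Big)}.$$

The two theorems can be applied to the same algorithm.

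**Corollary 1.** *Let $y$ be a regular language on at least three letters. Take $n=\lceil T^C\rceil$ as in Theorem 1, $B=\infty$ and $\nu=n^{-3}$. The tied RNN reaches error $1/T$ at length $T$ in polynomially many steps. Every untied network, including the one in Proposition 1, has error at least $e_T-o(1)$ for $e^{\Omega(T)}$ steps.*

**Remarks.** Suppose $m=4$ and $y$ records whether the sum of the letters is even. This language has two states and $e_T=1/2$, so the untied network stays at chance. If the letters are the elements of a group and $y$ tests whether their product is the identity, then $e_T=1/m$.

A polynomial batch size also separates the networks. With $B=\lceil TN/\nu^2\rceil$, the untied error is at least $e_T-o(1)$ throughout the $N$ steps of Theorem 1. Theorem 2 does need gradient noise, and it does not cover training on all lengths between $T/3$ and $T$.

### 3.4 Insights into the Roles of Sharing and Input Length

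Theorem 1 rests on four facts.

*Sharing creates feedback.* The gradient fits a linear readout in (3). The same matrix acts at every step, so the output units then hold the clipped prediction for the previous prefix. The Gaussian units mix these predictions with the recent letters.

*Every regular language has a copy rule.* With high probability, the last $O(\log T)$ letters identify a recent prefix that has the same label as the current one. For the even-sum language, go back by the least positive even $j$ such that the last $j$ letters have an even sum.

*Varying lengths pay for the copy rule's errors.* The rule copies the network's own earlier prediction, which may be wrong. However, each prediction is copied at most once, and shorter strings have more weight in (4). The total inherited loss is therefore smaller than the network's own loss, and the gradient moves toward the rule.

*Saturation stops errors from growing.* A prediction with margin above one sets all output units exactly to the label. As long as this continues, the network behaves on a long string almost as it does on a short string with the same recent history.

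## 4 Conclusions

We have shown that two recurrent networks with the same tangent kernel can differ exponentially in the time that gradient descent needs to train them. With shared weights, every regular language is learned from short strings. Without them, the middle of a long string cannot be exploited in subexponential time. Our positive result uses saturated units, a readout placed before the nonlinearity, and random test strings. It remains open to treat ReLU units, to obtain an exponent independent of the language, and to guarantee correctness on every string.

## A Proofs for Theorem 1 and Proposition 1: The Weight-Tied RNN

In this appendix, $O(\cdot)$ may depend on $m$ and $q$, and $T$ is sufficiently large.

### A.1 Preliminary: The Copy Rule

Add to the automaton a bit that flips at every letter. For a word $w$, let $\tau(w)$ be the map that $w$ induces on the enlarged state set. The *rank* of $w$ is the size of the image of $\tau(w)$.

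Call $w\in[m]^k$ *good* if it has the least rank among all words and $\tau(w')=\tau(w)$ for some proper prefix $w'$. Take the longest such $w'$ and put $j(w)=k-|w'|$. Because of the added bit, $2\le j(w)\le k$.

**Lemma 1.**

*(a) If the last $k$ letters of $x_{\le t}$ form a good word $w$, then $t^-:=t-j(w)$ is the largest $t'<t$ with $\tau(x_{\le t'})=\tau(x_{\le t})$. In particular, $y(x_{\le t^-})=y(x_{\le t})$, and for each $x$ the map $t\mapsto t^-$ is injective.*

*(b) A uniform word of length $k$ fails to be good with probability $O(e^{-ck})$, where $c>0$ depends only on $m$ and $q$.*

*Proof.* (a) Write $x_{\le t}=pw$. Clearly $\tau(pw')=\tau(pw)$. Suppose that a longer proper prefix $w''$ of $w$ also satisfies $\tau(pw'')=\tau(pw)$. Write $w''=w'u$ and $w=w'v$. Then $\tau(u)$ and $\tau(v)$ agree on the image of $\tau(pw')$. That image is contained in the image of $\tau(w')$, and the two are equal because $w'$ has least rank. Hence $\tau(w'')=\tau(w)$, contrary to the choice of $w'$. Injectivity follows because $t$ is the first time after $t^-$ at which the same map recurs.

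(b) There are at most $D_0=2q^q$ maps $\tau(w)$. The maps of successive prefixes form a Markov chain, and any map reachable from the current one is reachable in fewer than $D_0$ steps. While a given map is reachable, each block of $D_0$ letters therefore hits it with probability at least $m^{-D_0}$. So it is first hit at time $k$ with probability at most $(1-m^{-D_0})^{\lfloor (k-1)/D_0\rfloor}$.

Some word of length below $D_0$ has least rank, and so does every word containing it. Thus the same bound applies to the event that $w$ does not have least rank. A union bound over these $D_0+1$ events finishes the proof. ∎

### A.2 Parameters, Iterates and a Reference Vector

Put $\varepsilon=T^{-3}$. By Lemma 1, choose $k=O(\log T)$ so that a uniform word is good with probability at least $1-\varepsilon$. Set
$$R=(300m^2)^k,\qquad \eta=\varepsilon/\sqrt2,\qquad \lambda=\eta/2,\qquad N=\lceil R^2/\varepsilon^2\rceil.$$
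Let $d$ be the least integer with $(3/4)^d\eta N\le\varepsilon$, and let $L=2d+q$. Then $R,N=T^{O(1)}$ and $L=O(\log T)$.

For $r,r'\in\mathbb R^{2n}$, write $\langle r,r'\rangle=\frac1{2n}\sum_i r_ir'_i$, with norm $\|\cdot\|$. Every hidden state has norm one. Let $h^s(x)$ be the final state on input $x$ under the weights $W_s$.

**Iterates.** Almost surely no pre-activation is zero and no prediction lies at the kink of the loss (see Appendix A.7). The states are then locally constant in $W$, so $\nabla_Wf(x)=\frac1n\mathbf 1_{\mathcal O}h(x)^\top$. Its Frobenius norm is $\sqrt2$, so clipping is inactive. Therefore
$$W_s=W_0+\tfrac1{2n}\mathbf 1_{\mathcal O}M_s^\top+E_s,\qquad M_{s+1}=M_s+\frac\eta B\sum_{i=1}^B\chi_s(x^i)\,y(x^i)\,h^s(x^i).\tag{6}$$
Here $M_0=0$, $\chi_s(x)$ indicates that the loss on $x$ is positive, and $E_s=-\lambda\nu\rho\sum_{s'<s}\xi_{s'}$.

**Readers.** Let $G$ be the $n\times2n$ matrix formed by the rows of $W_0$ in $\mathcal G$, and let $U_a$ be column $a$ of $U$ restricted to $\mathcal G$. Vectors indexed by $\mathcal G$ are extended by zero on $\mathcal O$. Define
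$$r_{\rm start}=2\cdot\mathbf 1_{\mathcal G},\qquad r_{\rm out}=2\cdot\mathbf 1_{\mathcal O},\qquad r_{\rm one}=r_{\rm start}+2\sqrt\pi\sum_aU_a,$$
$$P_a(r,r')=-4\sqrt\pi\;U_a\odot\big(Gr\odot Gr'-\langle r,r'\rangle\mathbf 1_{\mathcal G}\big).$$
For a word $w=a_1\cdots a_l$, define $r^w=r_l$ as follows.

- If $l<k$, put $r_0=r_{\rm start}$ and $r_i=P_{a_i}(r_{i-1},r_{\rm one})$.
- If $l=k$ and $w$ is good, put $r_0=r_{\rm one}$ and use the same recursion, except that the second argument is $r_{\rm out}$ at step $i=k-j(w)+2$.

We call all these vectors, including the intermediate ones, *readers*. The reference vector is
$$M^*=(1+2\kappa)\Big(\sum_{|w|<k}y(w)\,r^w+\sum_{w\text{ good}}r^w\Big).\tag{7}$$
If its norm exceeds $R$, we replace it by zero. It depends only on the language and the initialization, and it is used only in the analysis.

### A.3 A Uniform Law for the Hidden States

The *recorded states* are $h^s(x)$ for all $s<N$ and $|x|\le L$, together with $h^S(X_{\le t})$ for $t\le T$. The readers and recorded states number at most
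$$K=3+2km^k+2Nm^L+T+1=T^{O(1)}.$$
Put $D=K+m$ and $\Delta=C_0D^7n^{-1/8}$, where $C_0$ is a large absolute constant. We take the exponent in Theorem 1 so large that
$$n\ge K,\qquad (R+\eta N)\,\Delta\le\varepsilon.\tag{8}$$

**Lemma 2.** *The following holds on an event $\mathcal E$ of probability at least $1-\Delta$. Let $h=h^s(x)$, $h_+=h^s(xa)$, $h'=h^{s'}(x')$ and $h'_+=h^{s'}(x'a')$ be any recorded states, and let $r,r'$ be any readers.*

*(a) We have $|\langle r_{\rm out},h_+\rangle-\operatorname{clip}f_s(x)|\le\Delta$. If $y(x)f_s(x)\ge1+\kappa$, then every output unit of $h_+$ equals $y(x)$. Moreover, $|f_s(z)-\langle M_s,h^s(z)\rangle|\le\Delta$ for every string $z$.*

*(b) We have $\|r_{\rm one}\|\le3\sqrt m$. Each of $|\langle r_{\rm start},h_+\rangle|$, $|\langle r_{\rm one},h_+\rangle-1|$ and $|\langle r_{\rm one},h_0\rangle-1|$ is at most $\Delta$.*

*(c) For every letter $c$, we have $\|P_c(r,r')\|\le8\|r\|\|r'\|$. Both $|\langle P_c(r,r'),h_0\rangle|$ and*
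$$\big|\langle P_c(r,r'),h_+\rangle-1_{\{a=c\}}\langle r,h\rangle\langle r',h\rangle\big|$$
*are at most $\Delta\|r\|\|r'\|$.*

*(d) Up to an error of at most $\Delta$,*
$$\langle h_+,h'_+\rangle=\frac1\pi\arcsin\frac{\langle h,h'\rangle+1_{\{a=a'\}}}2+\frac1{2n}\sum_{i\in\mathcal O}[h_+]_i[h'_+]_i.\tag{9}$$

*Proof.* **Output units.** Outside an event of probability $O(Nn^2e^{-n/2})$, all entries of all $E_s$ are at most $\nu\sqrt{Nn}\le n^{-2}$ in absolute value. Then $|[E_sh]_i|\le2/n$ for every state $h$. By (6), $f_s(x)$ is within $2/n$ of $\langle M_s,h\rangle$, and the pre-activation of $i\in\mathcal O$ is within $4/n$ of $f_s(x)+b_i$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the biases is within $n^{-1/4}$ of the uniform one, except with probability $2e^{-2\sqrt n}$. Since $\mathbb E\operatorname{sign}(z+b_i)=\operatorname{clip}(z)$ and $4/n<\kappa$, part (a) follows.

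**Conditioning.** List the readers and recorded states in the order in which they are computed, as $p_1,\dots,p_K$, padding the list if necessary. Condition on all randomness other than $G$. Then each $p_l$ is a function of $Gp_1,\dots,Gp_{l-1}$.

Gram–Schmidt gives orthonormal vectors $e_1,\dots,e_K$ with $p_l\in\operatorname{span}(e_1,\dots,e_l)$. If $p_l$ is already in the earlier span, choose a new direction by a fixed rule. Given $Ge_1,\dots,Ge_{l-1}$, the vector $e_l$ is determined, and $G$ keeps its original law on the orthogonal complement of $e_1,\dots,e_{l-1}$. So $Ge_l$ is a fresh standard Gaussian vector. Hence
$$Z=[U_1,\dots,U_m,Ge_1,\dots,Ge_K]\in\mathbb R^{n\times D}$$
has i.i.d. standard Gaussian entries. For each listed $p$ we have $Gp=Z\vartheta(p)$, where $\vartheta(p)$ vanishes in its first $m$ coordinates and $\vartheta(p)\cdot\vartheta(p')=\langle p,p'\rangle$.

**Uniform convergence.** The vectors $\vartheta(p)$ depend on $Z$, so we need bounds that hold for all coefficient vectors at once. Let $Z_i$ be the rows of $Z$. Let $H$ be a monomial of degree at most six, and let $A$ range over intersections of two closed affine halfspaces, including $\mathbb R^D$ itself.

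By Sauer's lemma, these sets cut out at most $(n+1)^{2(D+1)}$ subsets of the rows. Massart's lemma says that the expected largest absolute Rademacher sum over a finite set $F$ of vectors is at most $\max_{v\in F}|v|_2\sqrt{2\log(2|F|)}$ (see [21] for both). By symmetrization,
$$\mathbb E\sup_A\Big|\frac1n\sum_iH(Z_i)1_A(Z_i)-\mathbb E[H1_A]\Big|=O\Big(\sqrt{D\log n/n}\Big).$$
Apply Markov's inequality and a union bound over at most $(D+1)^6$ monomials. Except with probability $O(D^7n^{-1/8})$, all these suprema are at most $n^{-1/4}$. A product of at most six unit linear forms has coefficients of total absolute value at most $D^3$. For all such products simultaneously, the error is therefore at most $D^3n^{-1/4}$. The implied constants here are absolute.

On $\mathcal G$, the state $h_+$ is the sign of $Gh+U_a+E_sh$, and $Gh+U_a=Z\vartheta$ with $|\vartheta|_2^2=2$. The slab $\{z:|\vartheta\cdot z|\le2/n\}$ contains a fraction $O(n^{-1/4})$ of the rows. So dropping $E_sh$ changes this part of $h_+$ by $O(n^{-1/8})$ in norm. It follows that each average over $\mathcal G$ in (b)–(d) equals its Gaussian expectation, computed with the coefficient vectors held fixed, up to the stated error.

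**Gaussian expectations.** Let $u,\zeta,\zeta',g$ be the jointly Gaussian variables corresponding to $U_c$, $Gr$, $Gr'$ and $Gh+U_a$. Then $u$ is independent of $(\zeta,\zeta')$, and $\operatorname{Var}g=2$. The covariances of $u,\zeta,\zeta'$ with $g$ are $1_{\{a=c\}}$, $\langle r,h\rangle$ and $\langle r',h\rangle$.

We have $\mathbb E\operatorname{sign}g=0$ and $\mathbb E[u\operatorname{sign}g]=1_{\{a=c\}}/\sqrt\pi$. The Gaussian value of $\|r_{\rm one}\|^2$ is $2+2\pi m<9m$. This gives (b).

For (c), let $Y=u(\zeta\zeta'-\langle r,r'\rangle)$ and $z=g/\sqrt2$. Gaussian regression on $g$ gives
$$\mathbb E[Y\mid g]=2^{-3/2}\,1_{\{a=c\}}\langle r,h\rangle\langle r',h\rangle\,(z^3-3z).$$
Since $\mathbb E[(z^3-3z)\operatorname{sign}z]=-\sqrt{2/\pi}$, we obtain
$$\mathbb E[Y\operatorname{sign}g]=-\frac{1}{2\sqrt\pi}\,1_{\{a=c\}}\langle r,h\rangle\langle r',h\rangle.$$
The group $\mathcal G$ carries half the weight of the inner product, which accounts for the constant in $P_c$. Also $\mathbb EY=0$ and $\mathbb EY^2\le2\|r\|^2\|r'\|^2$. So the Gaussian value of $\|P_c(r,r')\|^2$ is at most $16\pi\|r\|^2\|r'\|^2$, and $16\pi<64$. This gives (c).

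Finally, two centered Gaussians with correlation $\varrho$ satisfy $\mathbb E[\operatorname{sign}g\operatorname{sign}g']=\frac2\pi\arcsin\varrho$. This gives (d). ∎

### A.4 The Reference Vector Implements the Copy Rule

**Lemma 3.** *On $\mathcal E$, the vector in (7) has norm at most $R$. For every $s<N$ and every string $x$ of length $t\le L$, up to an error of at most $R\Delta$,*
$$\langle M^*,h^s(x)\rangle=(1+2\kappa)\times\begin{cases}y(x)&\text{if }t<k,\\ \operatorname{clip}f_s(x_{\le t^-})&\text{if the last $k$ letters form a good word},\\ 0&\text{otherwise}.\end{cases}$$

*Proof.* Assign to each reader an ideal value in $[-1,1]$ at each time $t$.

- For $r_{\rm start}$ it is $1_{\{t=0\}}$, and for $r_{\rm one}$ it is $1$.
- For $r_{\rm out}$ it is $1$ at time zero and $\operatorname{clip}f_s(x_{\le t-1})$ afterwards.
- For $P_a(r,r')$ it is $0$ at time zero. Afterwards it is $1_{\{x_t=a\}}$ times the product of the ideal values of $r$ and $r'$ at time $t-1$.

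By Lemma 2, the three basic readers have norm at most $3\sqrt m$, and their inner products with the state are within $\Delta$ of their ideal values.

Put $R_i=3\sqrt m\,(24\sqrt m)^i$. Lemma 2(c) gives $\|r_i\|\le R_i$. If $\delta_i$ is the largest error of $r_i$, the same lemma gives
$$\delta_i\le3\sqrt m\,R_{i-1}\Delta+3\sqrt m\,\delta_{i-1}+\Delta.$$
Hence $\delta_i\le R_i\Delta$ by induction.

For $|w|<k$, the ideal value of $r^w$ is $1_{\{x=w\}}$. For a good $w$, it is $\operatorname{clip}f_s(x_{\le t-j(w)})$ if $x$ ends in $w$, and zero otherwise. There are at most $2m^k$ words in (7), and $(1+2\kappa)\,2m^kR_k\le R$. Summing over them proves both claims. ∎

### A.5 Convergence on Short Strings

Define
$$\mathcal L_s=\sum_{t=0}^L\ \mathbb E_{x\in[m]^t}\,\ell(f_s(x),y(x)).$$

**Lemma 4.** $\mathbb E[\mathcal L_S1_{\mathcal E}]=O(L^2\varepsilon)$.

*Proof.* Let $\Pi_s$ be the mean of $\chi_s(x)\,y(x)\langle M^*-M_s,h^s(x)\rangle$ over the training distribution. Each increment in (6) has norm at most $\eta$, and each batch is independent of $M^*$ and of the past. So
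$$\mathbb E\|M_{s+1}-M^*\|^2\le\mathbb E\|M_s-M^*\|^2-2\eta\,\mathbb E\Pi_s+\eta^2.$$
Summing over $s$ gives
$$\mathbb E\Pi_S\le\frac{R^2}{2\eta N}+\frac\eta2\le2\varepsilon.\tag{10}$$

We now bound $\Pi_s$ from below on $\mathcal E$. Fix $x\in[m]^L$. Write $y_t,h_t,\chi_t,\ell_t$ for the label, state, indicator and loss of $x_{\le t}$ at step $s$. Lemma 2(a) gives
$$\chi_ty_t\langle M^*-M_s,h_t\rangle\ge\ell_t-\Delta-\big(1+2\kappa-y_t\langle M^*,h_t\rangle\big)_+.$$
We bound the last term by Lemma 3, up to the error $R\Delta\le\varepsilon$. For $t<k$ it is zero. If the last $k$ letters are not good, it is at most $2$. If they are good, then $y_t=y_{t^-}$, and it is at most
$$(1+2\kappa)\big(1-y_{t^-}\operatorname{clip}f_s(x_{\le t^-})\big)\le(1+2\kappa)\,\ell_{t^-}.$$

The map $t\mapsto t^-$ is injective, and $\mu_t\le\mu_{t^-+1}$. With $\mu_{L+1}=0$, this gives
$$\sum_t\mu_t\ell_t-(1+2\kappa)\sum_{t\text{ good}}\mu_t\ell_{t^-}\ \ge\ \sum_t\big(\mu_t-(1+2\kappa)\mu_{t+1}\big)\ell_t\ \ge\ \frac\gamma2\sum_t\ell_t.$$
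The last step uses $\mu_t-(1+2\kappa)\mu_{t+1}=\gamma(1-2\kappa(L-t))\ge\gamma/2$.

Averaging over $x$ shows that $\Pi_s\ge\frac\gamma2\mathcal L_s-4\varepsilon$ on $\mathcal E$. On the complement we have $|\Pi_s|\le R+\eta N$, which contributes at most $\varepsilon$ in expectation by (8). Together with (10), this gives $\frac\gamma2\,\mathbb E[\mathcal L_S1_{\mathcal E}]\le7\varepsilon$. ∎

### A.6 From Short Strings to Long Strings

Two strings with the same recent history need not have nearby hidden states. We show instead that their states have nearly the same inner product with almost every training state. Call $z$ *separated* from $x$ if their lengths differ, or if they differ in a letter that is not among the last $d$.

**Lemma 5.** *Let $x,x'$ have lengths greater than $d$ and the same last $d$ letters. Suppose that their states under $W_S$ are recorded, and that the last $d$ states of the two runs agree on $\mathcal O$. Let $z$, with $|z|\le L$, be separated from both strings. Then on $\mathcal E$, for every $s<N$,*
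$$\big|\langle h^s(z),\,h^S(x)-h^S(x')\rangle\big|\le2(3/4)^d+8\Delta.$$

*Proof.* Align the strings at their ends. Let $c_j$ be the inner product of the states of $z$ and $x$ taken $j$ steps before the end, and define $c'_j$ likewise for $x'$. Put $j_0=\min(|z|,d)$.

We first claim that $c_j\le0.95$ for all $j\le j_0$. If $|z|\ne|x|$, then at lag $\min(|z|,|x|)$ exactly one run is at time zero, and Lemma 2(b) bounds the inner product by $\frac12+\Delta$. If $|z|=|x|$, the letters differ at some lag of at least $d$, where (9) gives the bound $\frac16+\frac12+\Delta$. In either case (9) preserves the bound $0.95$ at all smaller lags, because
$$\tfrac1\pi\arcsin(0.975)+\tfrac12<0.93.$$
The same argument applies to $c'_j$.

On $[-1,0.95]$, the maps $c\mapsto\frac1\pi\arcsin\frac{c+1}2$ and $c\mapsto\frac1\pi\arcsin\frac c2$ have slope at most $1/(\pi\sqrt{4-1.95^2})<3/4$. In the last $d$ steps, the letters and the output-unit terms in (9) are the same for $x$ and $x'$. Hence
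$$|c_{j-1}-c'_{j-1}|\le\tfrac34|c_j-c'_j|+2\Delta\qquad(1\le j\le j_0).$$
If $j_0=d$, start from $|c_d-c'_d|\le2$. If $j_0=|z|<d$, the state of $z$ at lag $j_0$ is $h_0$. Lemma 2(b) and the agreement on $\mathcal O$ then give $|c_{j_0}-c'_{j_0}|\le2\Delta$. Iterating proves the claim. ∎

*Proof of Theorem 1.* By (6), $M_S$ is a signed sum of training states $h^s(z)$ whose absolute coefficients total at most $\eta N$. For a string $x'$, let $\Gamma(x')$ be the total absolute coefficient of the terms in which $z$ is not separated from $x'$.

For each reachable state of the original automaton, fix an *access word* $u$ of length below $q$ that leads to it. Call $v\in[m]^{2d}$ *safe* if, for every access word $u$:

- every prefix of $uv$ has loss at most $\kappa/2$ under $f_S$;
- $\Gamma(uv)\le\kappa/8$.

Note that $|uv|\le L$. Condition on the training run and on $S$, and let $v$ be uniform. The expected total loss of the prefixes of $uv$ is at most $m^q\mathcal L_S$. A given $z$ fails to be separated from $uv$ with probability at most $m^{-d}$, so the mean of $\Gamma(uv)$ is at most $\eta Nm^{-d}\le\varepsilon$. By Markov's inequality, the conditional probability that $v$ is unsafe is at most
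$$\min\big\{1,\ q\,(2m^q\mathcal L_S+8\varepsilon)/\kappa\big\}.$$
By Lemma 4 and $\Pr(\mathcal E^c)\le\varepsilon$, its expectation is $O(L^3\varepsilon)$.

Call a string *confident* if $yf_S\ge1+\kappa$ on it. A string that is not confident has loss above $\kappa$. So, by the same argument, all prefixes of $X$ of length at most $L$ are confident except with probability $O(L^3\varepsilon)$.

Each block of $2d$ consecutive letters of $X$ is uniform and independent of training. Thus, outside an event of probability $O(TL^3\varepsilon)\le1/T$, three things hold: $\mathcal E$ occurs, the prefixes of $X$ of length at most $L$ are confident, and all these blocks are safe.

We show by induction that every prefix is then confident. Let $t>L$, and suppose that all proper prefixes of $x=X_{\le t}$ are confident. Let $v$ be the last $2d$ letters of $x$, let $u$ be the access word of the state reached at time $t-2d$, and put $x'=uv$.

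The automaton passes through the same states while reading $v$ in both strings, so the corresponding labels agree. All prefixes of $x'$ are confident because $v$ is safe. By Lemma 2(a), the last $d$ hidden states of the two runs agree on $\mathcal O$. Every training string is separated from $x$, since $t>L$. Lemmas 2(a) and 5 now give
$$|f_S(x)-f_S(x')|\le2\Delta+\eta N\big(2(3/4)^d+8\Delta\big)+2\Gamma(x')\le12\varepsilon+\frac\kappa4\le\frac\kappa2.$$
Safety gives $y(x')f_S(x')\ge1+3\kappa/2$, and $y(x)=y(x')$. Hence $x$ is confident. ∎

### A.7 Ties, Smooth Activations and Proof for Proposition 1

**Ties.** Given the batches, the states and the vectors $M_s$ in (6) range over a fixed finite set. For each possible value, a pre-activation is a continuously distributed entry of $U$ or $b$ plus an independent term. So almost surely none is zero.

If $\nu=0$, every prediction is a rational multiple of the irrational number $\eta$, and cannot equal $\pm(1+2\kappa)$. If $\nu>0$, the initial prediction is zero, and each possible later prediction includes a nondegenerate Gaussian term. So almost surely the kink is avoided. By induction on $s$, (6) is the exact gradient iteration.

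**Smooth activations.** Fix all other parameters, use $\phi(z)=\operatorname{erf}(\beta z)$ with the same randomness, and let $\beta\to\infty$. Uniformly away from zero, $\phi\to\operatorname{sign}$ and $\phi'\to0$. The threshold run has finitely many pre-activations and no ties. By induction, all states, gradients and iterates of the smooth run converge almost surely to those of the threshold run. The proof above gives margin $1+\kappa$, so for large $\beta$ the smooth network has margin at least one with probability at least $1-2/T$.

*Proof of Proposition 1.* In both networks only the last matrix multiplication contributes to the gradient, so the tangent kernel is $2\langle h(x),h(x')\rangle$. Align the strings at their ends. When the shorter run starts, the inner product equals $1$ if the lengths agree and tends to $0$ otherwise.

At every later step, the output units of both runs hold the signs of the same biases and contribute $1/2$. The limit therefore follows the recursion
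$$c\ \longmapsto\ \frac1\pi\arcsin\frac{c+1_{\{a=a'\}}}2+\frac12,$$
where $a,a'$ are the aligned letters. For the untied network, this is the law of large numbers applied conditionally at each step. For the tied network, it is Lemma 2(b) and (d) with only the states of $x$ and $x'$ listed, so that $K$ is fixed and $\Delta\to0$. The recursion is continuous, so the two limits coincide. ∎

## B Proof for Theorem 2: The Weight-Untied RNN

In this appendix, norms and inner products of functions are those of $L^2([m]^T)$ with the uniform measure. We use the orthogonal decomposition $y=\sum_{A\subseteq[T]}y_A$, in which $y_A$ depends only on the letters in $A$ and has mean zero in each of them [22, Chapter 8]. Thus $y-\bar y=\sum_{A\cap J\ne\emptyset}y_A$. Define
$$\Lambda=\sum_{A\cap J\ne\emptyset}2^{-|A\cap J|}\,\|y_A\|^2.$$

### B.1 Regular Languages Have Little Low-Degree Weight in the Middle

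**Lemma 6.** *For every regular language, $\Lambda\le Ce^{-cT}$ for some constants $c,C>0$.*

*Proof.* On strings of length $i+1+j+l$, define
$$I(i,j,l)=\sum_{A\ni i+1}2^{-|A\cap\{i+2,\dots,i+1+j\}|}\,\|y_A\|^2\ \ge0.$$
Fix $l$ and $i+j=r$. For each $A$, the exponents that occur for different $i$ are distinct. Since $\|y\|=1$,
$$\sum_{i+j=r}I(i,j,l)\le2.\tag{11}$$

Now run two copies of the automaton. Let $Q_=$ be the transition matrix on pairs of states when both copies read the same uniform letter. Let $Q_\perp$ be the matrix when they read independent letters. In the expected product of the two labels, an independent letter at position $t$ removes exactly the terms $\|y_A\|^2$ with $t\in A$. By multilinearity,
$$I(i,j,l)=\alpha^\top Q_=^{\,i}\,(Q_=-Q_\perp)\Big(\frac{Q_=+Q_\perp}2\Big)^jQ_=^{\,l}\;\omega,$$
where $\alpha$ marks the pair of start states and $\omega$ lists the products of labels.

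The powers of a finite stochastic matrix approach a periodic sequence exponentially fast. So for some period $p$ and some $c'>0$,
$$I(i,j,l)=I_\infty(i,j,l)+O\big(e^{-c'\min(i,j,l)}\big),$$
where $I_\infty\ge0$ depends only on the residues of $i,j,l$ modulo $p$.

Suppose that some value of $I_\infty$ were positive. Let $r$ and $l$ tend to infinity in the corresponding residue classes. Then (11) would contain unboundedly many terms close to that value, which is impossible. Hence $I_\infty=0$.

If $A$ contains a position $t\in J$ with $t\le(T+1)/2$, bound $2^{-|A\cap J|}$ by counting only the elements of $A\cap J$ after $t$. The total contribution of such sets to $\Lambda$ is at most
$$\sum_{t\in J,\ t\le(T+1)/2}I\big(t-1,\ T-\lfloor T/3\rfloor-t,\ \lfloor T/3\rfloor\big).$$
All three arguments are at least $T/6-1$, so this sum is exponentially small. Every remaining set meets the other half of $J$. For those sets, apply the same argument to the reversed language, which is also regular. ∎

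### B.2 Relabeling the Letters at Each Position

Let $\pi=(\pi_t)_{t\in J}$ consist of independent uniform permutations of $[m]$. It acts on strings of length $T$ position by position, and trivially on the short strings. Note that $\bar y\circ\pi=\bar y$ and $\mathbb E_\pi[y\circ\pi]=\bar y$.

**Lemma 7.** *For every function $g$ on $[m]^T$, we have $\mathbb E_\pi\langle g,\,y\circ\pi-\bar y\rangle^2\le\Lambda\|g\|^2$.*

*Proof.* Fix the letters $z$ outside $J$. Let $g^z$ and $u^z$ be the restrictions of $g$ and $y-\bar y$ to the letters in $J$.

For $A\subseteq J$, the component of $L^2([m]^J)$ indexed by $A$ is a tensor product of standard representations of the symmetric group. As representations of the group of all $\pi$, these components are absolutely irreducible and pairwise inequivalent. Their dimensions are $(m-1)^{|A|}\ge2^{|A|}$. Schur's orthogonality relations give
$$\mathbb E_\pi\langle g^z,u^z\circ\pi\rangle^2=\sum_{A\subseteq J}\frac{\|g^z_A\|^2\|u^z_A\|^2}{(m-1)^{|A|}}\le\|g^z\|^2\sum_{A\subseteq J}2^{-|A|}\|u^z_A\|^2.$$
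The mean of the last sum over $z$ is $\Lambda$. Take square roots, average over $z$ using Minkowski's inequality, and apply Cauchy–Schwarz. ∎

### B.3 Comparison with Training That Ignores the Middle

**Symmetry.** Let $\pi\cdot\theta$ permute the columns of $U^{(t)}$, $t\in J$, so that $f_{\pi\cdot\theta}(x)=f_\theta(\pi x)$. This map is orthogonal, preserves the laws of the initialization and the noise, and commutes with clipping. The input distributions are invariant under $\pi$. So the run with target $y\circ\pi$ is distributed as the image under $\pi$ of the run with target $y$, and both have the same error. We may therefore average the error over $\pi$.

**Reference process.** Let $\mathbb P_\pi$ be the law of $(\theta_0,\dots,\theta_N)$ for the target $y\circ\pi$. Let $\mathbb P_0$ be the law when population gradients are used, short strings keep their labels, and a string $x$ of length $T$ receives a random label with mean $\bar y(x)$. This law does not depend on $\pi$.

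For fixed $\theta$, write the clipped gradient at a label $\sigma\in\{\pm1\}$ as $F_0(x)+\sigma F_1(x)$, where $|F_1(x)|_2\le\rho$. The population gradients of the two processes differ by $\mathbb E_X[(y\circ\pi-\bar y)F_1]$, multiplied by the mixture weight of the long strings. Apply Lemma 7 to each coordinate of $F_1$ and sum. The squared norm of this difference has mean at most $\Lambda\rho^2$ over $\pi$. Sampling a batch adds at most $\rho^2/B$.

Given $\theta_s$ and the batch, both updates are Gaussian with the same covariance. Their relative entropy is the squared difference of the gradients divided by $2\nu^2\rho^2$. Relative entropy is convex in its second argument, so we may average over the batch. Under $\mathbb P_0$, the parameters are independent of $\pi$. The chain rule therefore gives
$$\mathbb E_\pi\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_\pi)\le\frac N{2\nu^2}\Big(\Lambda+\frac1B\Big).$$
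By Pinsker's and Jensen's inequalities,
$$\mathbb E_\pi\operatorname{TV}(\mathbb P_0,\mathbb P_\pi)\le\frac1{2\nu}\sqrt{N(\Lambda+1/B)}.\tag{12}$$

**Conclusion.** Under $\mathbb P_0$, independence gives
$$\mathbb E\langle\operatorname{sign}f_{\theta_s},\,y\circ\pi\rangle=\mathbb E\langle\operatorname{sign}f_{\theta_s},\,\bar y\rangle\le\mathbb E|\bar y|.$$
So the reference process has average error at least $e_T$. The average error under $\mathbb P_\pi$ differs from it by at most the right side of (12). Substituting Lemma 6 proves Theorem 2. ∎
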